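\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ssos}{\mathcal{S}^{\mathrm{sos}}}
\newcommand{\Sker}{\mathcal{S}^{\mathrm{ker}}}
\newcommand{\xD}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Supply Rates Identify Nondegenerate Analytic Systems up to a Time Scale: \\ Bounded Degree Suffices in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissipativity-based analysis replaces the model of a system by its supply rates. We determine how much of the model is lost in this replacement, for real-analytic systems on compact invariant regions.
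In continuous time, under a nondegeneracy condition at one constant input, the \emph{polynomial supply rates of degree at most $4n$} determine the input--output map among systems of order at most $n$, up to a constant rescaling of time. A finite-dimensional convex cone is thus a complete invariant of an infinite-dimensional class of systems. Constant and linear terms are allowed in these supply rates, and only those with a sum-of-squares storage function are needed. For stable, strictly proper, nonzero linear systems, \emph{degree two} suffices at every order.
In discrete time, for zero-state detectable systems with minimal linearization, the supply rates certified by \emph{kernel quadratic forms} determine the input--output map up to the interleaving of identical copies, with no condition on stability or relative degree. In both settings, the remaining ambiguity cannot be removed by any static supply rate.
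\end{abstract}

\section{INTRODUCTION}
Dissipativity \cite{willems} bounds the growth of a state-dependent storage function by a supply rate that involves only the present input and output. Its use in control rests on a substitution: once the supply rates are known, the model is set aside, and interconnections are analyzed through the supply rates alone \cite{arcak}. Data-driven methods go further and estimate dissipativity without first identifying a model \cite{dlc, martin}. It is therefore a basic question what this substitution discards.

For \emph{homogeneous quadratic} supply rates, it discards almost everything. The associated graphical description of a scalar linear system retains only a convex hull of the Nyquist curve \cite{pates}, and systems of arbitrarily different orders have the same $(Q,S,R)$-dissipativity. Ye and Tang \cite{ye} recently proposed to take both the storage function and the supply rate as \emph{kernel quadratic forms}, a class that includes sums of squares and is infinite-dimensional. They estimate a storage function for a given supply rate. Their formulation suggests the inverse problem: does the set of all feasible supply rates determine the system? A positive answer is not evident, since a static supply rate sees only the histogram of the input--output values, without their order in time and without the states.

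The closest results known to us concern different inverse problems. For linear systems, van Waarde et al.\ \cite{waarde} showed that noise-free input--state data certify a quadratic supply rate (under an inertia condition) only if they identify the system; see \cite{waarde2} for input--output data. That is a property of the \emph{data}, and not of the supply rates. For autonomous systems, Botvinick-Greenhouse et al.\ \cite{botvinick} identified the dynamics from invariant measures in \emph{delay coordinates}, which put the time order into the histogram. We are not aware of a published result that recovers a system from static supply rates.

In this paper, we solve the inverse problem for real-analytic systems with compact invariant state regions, and with any numbers of inputs and outputs. The contributions are the following.
\begin{enumerate}
\item In continuous time, two systems of orders $d_x$ and $d_x'$ that have the same polynomial supply rates of \emph{degree at most $2(d_x+d_x')$} have the same input--output map after a constant rescaling of time (Theorem \ref{th:ct}). We assume that, under one constant input, each system either cannot hold a chosen scalar output at zero, or has a globally attractive, exponentially stable equilibrium and a nonzero step response. The degree does not depend on the nonlinearity.
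\item For stable, strictly proper, nonzero linear systems, \emph{degree two} suffices at all orders (Corollary \ref{cor:linear}). Adding linear and constant terms to $(Q,S,R)$ supply rates thus recovers the entire transfer function, up to the time scale.
\item In discrete time, the setting of \cite{ye}, two zero-state detectable systems with minimal linearizations have the same supply rates if and only if both are \emph{interleavings of one input--output map} (Theorem \ref{th:dt}). Kernel quadratic forms of finite rank suffice to test this. The systems may be unstable and of any relative degree.
\end{enumerate}

The paper proceeds as follows. Supply cones and changes of time scale are defined in \S\ref{sec:pre}. Continuous time is treated in \S\ref{sec:ct} and discrete time in \S\ref{sec:dt}. Three cases are worked out in \S\ref{sec:cases}, and limitations are discussed in \S\ref{sec:con}.\footnote{\emph{Notations:} We write $w=(y,u)$. A prime marks the objects of a second system $\Sigma'$, and never a derivative. The indicator of a statement is $\one[\cdot]$, and $\#$ denotes cardinality. ``From rest'' means from the state $x=0$. ``Smooth'' means $C^\infty$.}

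\section{PRELIMINARIES}\label{sec:pre}
We consider systems $\Sigma$ of either of the forms
\begin{align}
\dot x&=f(x,u), & y&=h(x), \label{eq:ct}\\
x_{t+1}&=f(x_t,u_t), & y_t&=h(x_t,u_t), \label{eq:dt}
\end{align}
with $x\in\mX\subset\mR^{d_x}$, $d_x\ge1$, $u\in\mU\subset\mR^{d_u}$, and $y\in\mR^{d_y}$. Inputs in \eqref{eq:ct} are measurable. Two systems under comparison have the same time domain, $\mU$, and $d_y$, while their state spaces are unrelated.

\begin{assumption}\label{as:regular}
The set $\mU$ is compact and convex, with $0$ in its interior. The set $\mX$ is compact, contains $0$, and is forward invariant under all inputs in $\mU$. The maps $f$ and $h$ are real-analytic near $\mX\times\mU$ and vanish at the origin.
\end{assumption}

\subsection{Dissipativity and Supply Cones}
A \emph{storage function} for a supply rate $s(y,u)$ is a function $v:\mX\to[0,\infty)$ with $v(0)=0$ such that, on $\mX\times\mU$,
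$$\nabla v\cdot f\le s(h,u)\quad\text{or}\quad v\circ f-v\le s(h,u),$$
for \eqref{eq:ct} (with $v$ of class $C^1$) or \eqref{eq:dt}, respectively. Its existence implies the following external property \cite{willems, schaft}.

\begin{definition}
The \emph{supply cone} $\cS(\Sigma)$ is the set of continuous functions $s$ such that $\int_0^Ts(w)\xD t\ge0$, respectively $\sum_{t=0}^{T}s(w_t)\ge0$, for all $T\geq 0$ and all trajectories from rest.
\end{definition}

The cone depends only on the \emph{input--output map} $\Gamma$, which sends an input to the output from rest. In discrete time, we let $\Gamma$ act on sequences $\mZ\to\mU$ that vanish in the far past.

\subsection{Kernel Quadratic Forms}
The linear--radial kernel space of \cite{ye} consists of the functions $\sum_kx_kg_k(x)$ with Sobolev coefficients $g_k$. It contains all smooth functions that vanish at the origin. A finite linear combination of squares of such smooth functions is therefore a kernel quadratic form of finite rank. We need two subsets of $\cS(\Sigma)$ that are certified by such forms.

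\begin{definition}
For \eqref{eq:ct}, $\Ssos_k(\Sigma)$ is the set of polynomials $s$ of degree at most $k$ that have a sum-of-squares polynomial storage function. For \eqref{eq:dt}, $\Sker(\Sigma)$ is the set of finite linear combinations $s$ of squares of smooth functions vanishing at the origin that have a finite sum of such squares as a storage function.
\end{definition}

\subsection{Changes of Time Scale}
For $c>0$, let $\Gamma^{(c)}$ be the input--output map of $\dot x=cf(x,u)$, $y=h(x)$. For an integer $k\ge1$, the \emph{interleaving} $\Gamma^{[k]}$ of a discrete-time map applies $\Gamma$ separately on each residue class of time modulo $k$.

\begin{lemma}\label{lem:scale}
The maps $\Gamma^{(c)}$ and $\Gamma^{[k]}$ have the same supply cone as $\Gamma$.
\end{lemma}
\begin{proof}
A rescaling of time multiplies each accumulated supply by a positive constant. A supply accumulated by $\Gamma^{[k]}$ is a sum of supplies accumulated by $\Gamma$. Conversely, repeating each input value $k$ times makes $\Gamma^{[k]}$ accumulate $k$ times the supply of $\Gamma$.
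\end{proof}

\section{CONTINUOUS-TIME SYSTEMS AND SUPPLY RATES OF BOUNDED DEGREE}\label{sec:ct}
Throughout this section, $\Sigma$ and $\Sigma'$ are of the form \eqref{eq:ct} and satisfy Assumption \ref{as:regular} and the following condition.

\begin{assumption}\label{as:ct}
There are $u_*\in\operatorname{int}\mU$ and a scalar output $\eta=\ell y$, with $\ell$ a row vector, such that each of the two systems, under the input $u\equiv u_*$, satisfies (a) or (b):

(a) No trajectory in $\mX$ has $\eta(t)=0$ for all $t\ge0$.

(b) All trajectories in $\mX$ converge to one equilibrium $x_*$, the matrix $\mathrm{D}_xf(x_*,u_*)$ is Hurwitz, and $\eta\not\equiv0$ on the trajectory from rest.
\end{assumption}

\begin{remark}
Condition (a) does not require stability. Condition (b) allows a zero steady-state gain, as for velocity outputs. If the origin has a Hurwitz Jacobian and attracts $\mX$ under $u\equiv0$, and the step responses are not all zero, then (b) holds for generic $\ell$ and generic small $u_*$. Neither controllability nor observability is assumed.
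\end{remark}

Fix $m\ge1$. Let $\mK$ be the set of polynomial feedback laws $u=\kappa(\eta)$ of degree at most $m$, with $\kappa(0)=u_*$ and all other coefficients of modulus below a small constant. We take this constant small enough that $\kappa(\eta)\in\operatorname{int}\mU$ on both state regions, and that the next lemma holds.

\subsection{Supply Rates that Enforce a Feedback Law}
\begin{lemma}\label{lem:L1}
There is $C>0$ such that all closed-loop trajectories of either system, with $\kappa\in\mK$, satisfy
$$\textstyle\int_0^T|\eta|\xD t\le C\big(1+\int_0^T\eta^2\xD t\big),\quad\forall T\ge0.$$
\end{lemma}
\begin{proof}
Under (a), compactness gives $N,c_0>0$ with $\int_0^N\eta^2\ge2c_0$ for all trajectories with $u\equiv u_*$. The bound $c_0$ persists for $\kappa$ near $u_*$. Hence $\int_0^T\eta^2\ge c_0(T/N-1)$, and the claim follows because $\eta$ is bounded.

If (b) holds and (a) fails, then $\ell h(x_*)=0$, so $x_*$ is an equilibrium of every closed loop. A quadratic Lyapunov function gives an ellipsoid around $x_*$ on which the closed loops decay exponentially, uniformly for $\kappa$ near $u_*$. By compactness, all trajectories with $u\equiv u_*$ lie in its interior at a common time, and this also persists. Thus $\int_0^\infty|\eta|$ is uniformly bounded.
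\end{proof}

We use supply rates of the form
\begin{equation}\label{eq:probe}
s(y,u)=\mu\,|u-\kappa(\ell y)|^2+\varphi(y),
\end{equation}
where $\varphi$ has degree at most two, so that $s$ has degree at most $2m$. A large $\mu$ leaves only the closed loop to be checked. To obtain a smooth storage function, we mollify the available storage of a perturbed system, as in the method of Krylov \cite{krylov}; see \cite{rosier} for the smoothing of storage functions.

\begin{lemma}\label{lem:penalty}
Let $\kappa\in\mK$, $\varphi(0)>0$, and $N>0$. Suppose that in the closed loop of $\Sigma$,

(i) $\int_0^T\varphi(y)\xD t>0$ from rest for all $T\in(0,N]$, and

(ii) $\int_0^N\varphi(y)\xD t>0$ from every initial state in $\mX$.

\noindent Then \eqref{eq:probe} belongs to $\Ssos_{2m}(\Sigma)$ for all large $\mu$.
\end{lemma}
\begin{proof}
By compactness, the hypotheses remain true for $\tilde\varphi=\varphi-\epsilon$ with some $\epsilon>0$. Let $\tilde s=s-\epsilon$. Call a \emph{perturbed path} a solution of $\dot\xi=f(\xi+e,u)$ that stays in the open $1/\mu$-neighborhood of $\mX$, where $u(t)\in\mU$ and $e$ is measurable with $|e(t)|<1/\mu$. Its \emph{cost} is $\int\tilde s(h(\xi+e),u)\xD t$.

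We claim that for large $\mu$, the cost is nonnegative for all paths of duration $N$, and for all paths of duration at most $N$ with $|\xi(0)|<1/\mu$. Otherwise, take paths of negative cost, all of one of these two kinds, with $\mu\to\infty$. They satisfy $\int|u-\kappa(\ell h(\xi+e))|^2=O(1/\mu)$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a closed-loop trajectory in $\mX$ with $\int\tilde\varphi\le0$. This contradicts (ii) or (i), unless the paths are of the second kind and their durations tend to zero. But then their integrands are eventually positive, since $\tilde\varphi(0)>0$. The claim follows.

Every path splits into an initial piece of duration less than $N$ and pieces of duration $N$. Let $V(\xi)$ be the supremum of the negated costs of the paths starting at $\xi$, including the path of zero duration. Then $V$ is bounded and nonnegative, and it vanishes for $|\xi|<1/\mu$. It is lower semicontinuous, since the constraint on $\xi$ is open. By concatenation, the increase of $V$ along a path is at most the cost of that path.

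If $x(t)$ is a trajectory of $\Sigma$ and $|e|<1/\mu$ is constant, then $x(t)-e$ is a perturbed path of cost $\int\tilde s(w)\xD t$. Average over $e$ with a mollifier supported in $|e|<1/(2\mu)$. This gives a function $v_0\ge0$ that is smooth near $\mX$, vanishes near $0$, and satisfies $\nabla v_0\cdot f\le s-\epsilon$ on $\mX\times\mU$. For $\delta>0$,
$$v_0+\delta|x|^2=|x|^2q_0^2,\qquad q_0=(\delta+v_0/|x|^2)^{1/2},$$
and $q_0$ is smooth. For small $\delta$ and a polynomial $q$ that is $C^1$-close to $q_0$, the sum of squares $v=|x|^2q^2$ is a storage function for $s$.
\end{proof}

\subsection{Recovery of the Closed-Loop Responses}
We now show that the boundary of the supply cone records the closed-loop response. The hypothesis is
\begin{equation}\label{eq:mutual}
\Ssos_{2m}(\Sigma)\subset\cS(\Sigma'),\qquad\Ssos_{2m}(\Sigma')\subset\cS(\Sigma).
\end{equation}

\begin{lemma}\label{lem:response}
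Under \eqref{eq:mutual}, there is $c>0$ such that, for every $\kappa\in\mK$, the closed-loop outputs from rest satisfy $y'(t)=y(ct)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
By Assumption \ref{as:ct}, the step response of $\Sigma$ to $u_*$ is $\bar\eta(t)=at^r+O(t^{r+1})$ with $a\ne0$ and $r\ge1$. Replacing $\ell$ by $-\ell$ if needed, let $a>0$. In closed loop, $u-u_*=O(|\eta|)$, so $\eta-\bar\eta=O(\int_0^t|\eta|)$. By Gronwall's inequality, $\eta(t)=at^r+O(t^{r+1})$ for every $\kappa\in\mK$. Likewise, $\eta'(t)=a't^{r'}+O(t^{r'+1})$ with $a'\ne0$. Fix $\kappa$, and take $t_0>0$ such that $\eta$ and $\eta'$ are strictly monotone on $[0,t_0]$.

\emph{Step 1: a threshold.} For $0<\alpha<\beta\le1/(4C)$, put
$$\varphi=(\eta-\alpha)(\eta-\beta)\ge\eta^2-2\beta|\eta|+\alpha\beta.$$
By Lemma \ref{lem:L1}, every closed-loop trajectory satisfies
$$\textstyle\int_0^T\varphi\ge\frac12\int_0^T\eta^2-2\beta C+\alpha\beta T.$$
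Thus (ii) of Lemma \ref{lem:penalty} holds for large $N$. For all small $\beta$, independently of $\alpha$, the integral from rest is positive for all $T\ge t_0$. Both statements hold for both systems.

Let $t_\beta<t_0$ be the time at which $\eta$ reaches $\beta$. On $[0,t_0]$, the integral $\int_0^T\varphi$ from rest increases until $t_\alpha$, decreases until $t_\beta$, and then increases. Its value at $t_\beta$ has the sign of $\alpha-\alpha_*(\beta)$, where
\begin{equation}\label{eq:threshold}
\alpha_*(\beta)=\frac{\int_0^{t_\beta}\eta\,(\beta-\eta)\xD t}{\int_0^{t_\beta}(\beta-\eta)\xD t}\in(0,\beta).
\end{equation}
If $\alpha>\alpha_*(\beta)$, then \eqref{eq:probe} is in $\Ssos_{2m}(\Sigma)$ for large $\mu$, by Lemma \ref{lem:penalty}. If $\alpha<\alpha_*(\beta)$, the closed-loop trajectory shows that it is not in $\cS(\Sigma)$ for any $\mu$.

If $a'<0$, then $\varphi>0$ along $\Sigma'$ on $[0,t_0]$, and Lemma \ref{lem:penalty} applies to $\Sigma'$ for every $\alpha\in(0,\beta)$. This contradicts \eqref{eq:mutual}. Hence $a'>0$, and \eqref{eq:mutual} gives $\alpha_*(\beta)=\alpha_*'(\beta)$ for all small $\beta$.

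\emph{Step 2: the timing.} Let $Q(\beta)=\int_0^{t_\beta}(\beta-\eta)^2\xD t$. Differentiation and \eqref{eq:threshold} give
\begin{equation}\label{eq:inversion}
\frac{\mathrm{d}\log Q}{\mathrm{d}\beta}=\frac{2}{\beta-\alpha_*(\beta)},\qquad t_\beta=\frac12\frac{\mathrm{d}^2Q}{\mathrm{d}\beta^2}.
\end{equation}
So $Q/Q'$ is a constant $c>0$, and $t_\beta=c\,t'_\beta$. That is, $\eta'(t)=\eta(ct)$ for small $t$. The leading terms give $r=r'$ and $c^r=a'/a$, so $c$ does not depend on $\kappa$.

\emph{Step 3: the other outputs.} Take $\alpha=\alpha_*(\beta)$. For $\Sigma$, the integral $\int_0^T\varphi$ from rest is then positive for all $T>0$ except $T=t_\beta$, where it is zero. Let $\chi$ be an affine function of $y$ with $\int_0^{t_\beta}\chi(y)\xD t>0$. For small $\epsilon>0$, the function $\varphi+\epsilon\chi$ satisfies the hypotheses of Lemma \ref{lem:penalty}. The integral of $\varphi$ along $\Sigma'$ up to $t'_\beta$ is zero, so \eqref{eq:mutual} gives $\int_0^{t'_\beta}\chi(y')\xD t\ge0$. As this holds for all such $\chi$, the mean of $y$ on $[0,t_\beta]$ equals the mean of $y'$ on $[0,t'_\beta]$. Thus $\int_0^{ct}y=c\int_0^ty'$ for small $t$. Differentiation and analyticity in $t$ finish the proof.
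\end{proof}

Note that \eqref{eq:inversion} is an inversion formula: the feasibility threshold $\alpha_*$ of \eqref{eq:probe} gives the initial part of the closed-loop response, up to the unit of time.

\subsection{Recovery of the Input--Output Map}
It remains to pass from a finite-dimensional family of feedback laws to all inputs. We do this by a dimension count, followed by the classical argument with Lie derivatives from analytic realization theory \cite{sussmann}.

\begin{theorem}[Continuous-time identifiability]\label{th:ct}
Let $\Sigma$ and $\Sigma'$ of the form \eqref{eq:ct} satisfy Assumptions \ref{as:regular} and \ref{as:ct}, and let $m=d_x+d_x'$. The following are equivalent.

(i) $\cS(\Sigma)=\cS(\Sigma')$.

(ii) $\Ssos_{2m}(\Sigma)\subset\cS(\Sigma')$ and $\Ssos_{2m}(\Sigma')\subset\cS(\Sigma)$.

(iii) $\Gamma'=\Gamma^{(c)}$ for some $c>0$.

\noindent In particular, (iii) holds if the two cones contain the same polynomials of degree at most $2m$.
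\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (iii) implies (i) by Lemma \ref{lem:scale}. Assume (ii) and take $c$ from Lemma \ref{lem:response}. For $\xi=(x,x')\in\mR^m$, put $\eta(\xi)=\ell h(x)$ and
$$F(\xi,u)=(cf(x,u),f'(x',u)),\quad g(\xi)=h(x)-h'(x').$$
Let $\xi(t,\kappa)$ solve $\dot\xi=F(\xi,\kappa(\eta(\xi)))$ from $\xi=0$. By Lemma \ref{lem:response}, $g(\xi(t,\kappa))=0$ for all $t\ge0$ and $\kappa\in\mK$. We regard $\xi$, $\eta$, and $u=\kappa(\eta)$ as analytic functions of $(t,\kappa)$. Choose an open set of $(t,\kappa)$, with $t>0$, on which $\partial_t\eta\ne0$ and each map $(\xi,u_1,\dots,u_j)$ has constant rank $\rho_j$, for $0\le j\le d_u$. We shrink this set as needed.

We claim that $\rho_j=\rho_{j-1}+1$ for all $j\geq1$. Otherwise, by the constant rank theorem, some $u_j$ is locally a smooth function of $(\xi,u_1,\dots,u_{j-1})$. Fix all components of $\kappa$ except $\kappa_j$. On this slice, which has dimension $m+1$, each $u_i=\kappa_i(\eta(\xi))$ with $i\ne j$ is a function of $\xi$. Hence so is the whole vector $u$. The operator $\mathcal{D}=(\partial_t\eta)^{-1}\partial_t$ satisfies
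$$\mathcal{D}\xi=F(\xi,u)/(\nabla\eta\cdot F(\xi,u)),$$
so on the slice it maps smooth functions of $\xi$ to smooth functions of $\xi$. Now $\mathcal{D}^iu_j$ is the $i$-th derivative of the polynomial $\kappa_j$ at $\eta$. By Taylor's formula, all coefficients of $\kappa_j$ are smooth functions of $\xi$. The map $(t,\kappa_j)\mapsto(\eta,\kappa_j)$, which has rank $m+1$, therefore factors through $\mR^m$. This contradiction proves the claim.

Locally, the image of $\xi$ is a submanifold $\mathbb{V}$ of dimension $\rho_0$. By the claim, $(\xi,u)$ is a submersion into $\mathbb{V}\times\mR^{d_u}$, so its image contains a product $\mathbb{V}_0\times\mU_0$ of open sets. On this product, $F(\xi,u)=\partial_t\xi$ is tangent to $\mathbb{V}$. By analyticity in $u$, the field $F(\cdot,u)$ is tangent to $\mathbb{V}_0$ for every $u\in\mU$. Since $g=0$ on $\mathbb{V}_0$, all iterated Lie derivatives of $g$ along these fields vanish on $\mathbb{V}_0$. For a suitable $\kappa$, they thus vanish at $\xi(t,\kappa)$ on an interval of $t$, and by analyticity also at $\xi(0,\kappa)=0$.

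Under a piecewise constant input with fixed values, the final value of $g$ is an analytic function of the durations. Its Taylor coefficients at zero are given by these Lie derivatives at $\xi=0$, so it vanishes identically. Approximating measurable inputs in $L^1$ gives (iii).
\end{proof}

\begin{corollary}\label{cor:linear}
Let $\Sigma$ and $\Sigma'$ be linear systems of any orders, with Hurwitz state matrices and nonzero, strictly proper transfer matrices $G$ and $G'$. Their supply cones contain the same polynomials of degree at most two if and only if $G'(\lambda)=G(\lambda/c)$ for some $c>0$.
\end{corollary}
\begin{proof}
Sufficiency is Lemma \ref{lem:scale}. For necessity, take invariant ellipsoids as state regions. Assumption \ref{as:ct}(b) holds for generic $(u_*,\ell)$. Apply Lemma \ref{lem:response} with $m=1$ and $\kappa=u_*+b\eta$. With $\Delta(\lambda)=G'(\lambda)-G(\lambda/c)$, the Laplace transform gives
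$$\Delta(\lambda)\big(u_*/\lambda+b\,\hat\eta'_b(\lambda)\big)=0$$
for all small $b\in\mR^{d_u}$, where $\hat\eta'_b\not\equiv0$. Taking $b=0$ gives $\Delta u_*=0$. Then $\Delta b=0$ for all small $b$, so $\Delta=0$.
\end{proof}

\section{DISCRETE-TIME SYSTEMS AND KERNEL SUPPLY RATES}\label{sec:dt}
We turn to \eqref{eq:dt}. Here we use only supply rates that vanish at the origin, as in \cite{ye}. Let $(A,B,C,D)$ be the linearization at the origin, with Markov parameters $G_0=D$ and $G_j=CA^{j-1}B$. Let $r$ be the least element, and $p$ the greatest common divisor, of $\{j\ge1:G_j\ne0\}$.

\begin{assumption}\label{as:dt}
The pair $(A,B)$ is controllable and $(C,A)$ is observable. Every trajectory in $\mX$ with $u\equiv0$ and $y\equiv0$ converges to $0$.
\end{assumption}

\subsection{Supply Rates that Detect Finite Sets}
A \emph{history} is a trajectory $(x_\tau,u_\tau)_{\tau\le0}$ in $\mX\times\mU$. The following storage function is built in the manner of Conley's Lyapunov functions \cite{conley}.

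\begin{lemma}\label{lem:finite}
Let $\Sigma$ satisfy Assumption \ref{as:regular}. Let $\mathbb{F}\subset\mR^{d_y}\times\mU$ be finite, with $0\in\mathbb{F}$, and let $\bar w\in\mathbb{F}\setminus\{0\}$. If no history has all $w_\tau\in\mathbb{F}$ and $w_0=\bar w$, then some $s\in\Sker(\Sigma)$ equals $-1$ at $\bar w$ and $0$ on the rest of $\mathbb{F}$.
\end{lemma}
\begin{proof}
Let $Z=\{(x,u)\in\mX\times\mU:(h(x,u),u)\in\mathbb{F}\}$, and let $K$ be the compact set of states at which some input produces $w=\bar w$. Put $\mX_0=\mX$ and $\mX_{j+1}=\{f(x,u):(x,u)\in Z,\ x\in\mX_j\}$. These compact sets decrease and contain $0$. Each point of their intersection has a predecessor, through $Z$, in the intersection. By hypothesis, then, $K\cap\mX_N=\emptyset$ for some $N\ge1$.

Choose smooth functions $\chi_N,\dots,\chi_1$ with values in $[0,1]$, in this order, with $\chi_j=0$ near $\mX_j$. We require $\chi_N=1$ near $K$. For $j<N$, we require $\chi_j=1$ near
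$$\{x:\ (x,u)\in Z\text{ and }f(x,u)\in\operatorname{supp}\chi_{j+1}\text{ for some }u\},$$
which is compact and disjoint from $\mX_j$. On a neighborhood of $Z$, we then have $\chi_1\circ f=0$ and $\chi_{j+1}\circ f\le\chi_j$. Thus $v=\sum_j\chi_j^2$ satisfies $v\circ f-v\le-\chi_N^2$ there, and $v\circ f-v\le N$ everywhere.

For small $\delta$, $\operatorname{dist}(w,\mathbb{F})<\delta$ places $(x,u)$ in that neighborhood, and $|w-\bar w|<\delta$ implies $\chi_N(x)=1$. Take smooth $\psi_0,\psi_1$ with values in $[0,1]$. Let $\psi_0=0$ near $\mathbb{F}$ and $\psi_0=1$ where $\operatorname{dist}(w,\mathbb{F})\ge\delta$. Let $\psi_1(\bar w)=1$, with support in $|w-\bar w|<\delta$ and disjoint from the rest of $\mathbb{F}$. Then $v$ is a storage function for $s=N\psi_0^2-\psi_1^2$.
\end{proof}

We also need to describe small histories without the states. Write $n=d_x$.

\begin{lemma}\label{lem:window}
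Under Assumptions \ref{as:regular} and \ref{as:dt}, there are $\delta>0$ and a map $\Psi$, analytic near $0$ with $\Psi(0)=0$, such that every history with all $|w_\tau|\le\delta$ satisfies $x_{\tau+1}=\Psi(w_{\tau-n+1},\dots,w_\tau)$ for $\tau\le0$, where $x_1=f(x_0,u_0)$.
\end{lemma}
\begin{proof}
By observability, the map from the initial state and $n$ inputs to $n$ values of $w$ is an immersion at $0$. Composing a local left inverse with the dynamics gives $\Psi$, valid for small states and inputs. It remains to show that small $w$ forces small states. If not, shifting and passing to a limit gives a history with $w\equiv0$ and $x_0\ne0$. Its limit points as $\tau\to-\infty$ form a closed, forward invariant set with zero output, which contains $0$ by Assumption \ref{as:dt}. For some $\tau\le-n$, the state $x_\tau$ is therefore so small that $x_{\tau+n}=\Psi(0)=0$. This gives $x_0=0$, a contradiction.
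\end{proof}

Consequently, small histories satisfy the \emph{window equations}
\begin{equation}\label{eq:window}
\Psi_{\tau+1}=f(\Psi_\tau,u_\tau),\qquad y_\tau=h(\Psi_\tau,u_\tau),
\end{equation}
where $\Psi_\tau=\Psi(w_{\tau-n},\dots,w_{\tau-1})$. Conversely, a small sequence $w$ that vanishes in the far past and satisfies \eqref{eq:window} is a trajectory from rest.

\subsection{Recovery of the Time Order}
By Lemma \ref{lem:finite}, a system that inherits the supply rates of $\Sigma$ produces only values that $\Sigma$ can produce in some order, possibly with omissions and repetitions. We show that this order can be taken periodic. The idea that a linear relation forces periodicity of a symbolic configuration appears in \cite{kari}; our argument is direct. All signals are given the value $0$ at time $-\infty$.

\begin{lemma}\label{lem:order}
Let $\Sigma$ satisfy Assumptions \ref{as:regular} and \ref{as:dt}. Let $\Sigma'$ satisfy Assumption \ref{as:regular}, with $G'_j\ne0$ for some $j\ge1$. If $\Sker(\Sigma)\subset\cS(\Sigma')$, then there is $\theta:\mZ\to\mZ\cup\{-\infty\}$ with $\theta_0=0$, $\theta_{\tau+p}=\theta_\tau+p'$, and
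\begin{equation}\label{eq:intertwine}
\Gamma(u\circ\theta)=(\Gamma'u)\circ\theta\quad\text{for all inputs }u.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a pattern for each horizon.} Fix $T>2r'$. Let $w_1,\dots,w_T$ be the response of $\Sigma'$ from rest to $\mathbf u=(u_1,\dots,u_T)$, and let $w_0=0$. Restrict $\mathbf u$ to a ball around $0$ so small that Lemma \ref{lem:window} applies to these values. Each word in $\{0,\dots,T\}^{n+1}$ selects $n+1$ of the values, and the residual of \eqref{eq:window} on them is analytic in $\mathbf u$. Choose $\mathbf u$, with $u_T\ne0$, at which the only residuals that vanish are those that vanish identically.

Apply Lemma \ref{lem:finite} with $\mathbb{F}=\{w_0,\dots,w_T\}$ and $\bar w=w_T$. The supply rate described there would not belong to $\cS(\Sigma')$. So there are labels $\omega_\tau\in\{0,\dots,T\}$, $\tau\le0$, with $\omega_0=T$, such that $(w_{\omega_\tau})$ comes from a history of $\Sigma$. By the choice of $\mathbf u$, this sequence satisfies \eqref{eq:window} \emph{identically} on the ball. Differentiating with respect to $u_l$ at $\mathbf u=0$, for $1\le l\le T$, gives
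\begin{equation}\label{eq:lin}
\begin{aligned}
X_{\tau+1}&=AX_\tau+B\,\one[\omega_\tau=l],\\
G'_{\omega_\tau-l}&=CX_\tau+D\,\one[\omega_\tau=l].
\end{aligned}
\end{equation}
Here $G'_j=0$ for $j<0$. The matrix $X_\tau$ depends only on $l$ and $(\omega_{\tau-n},\dots,\omega_{\tau-1})$, and it vanishes if these labels are all below $l$.

\emph{Step 2: large labels do not recur.} Suppose that a label above $r'$ occurs infinitely often. Then a window of $n$ labels ending in it occurs at two times $\tau_1<\tau_2$, and $X_{\tau_1+1}=X_{\tau_2+1}$ for all $l$. Let $N_i$ count the label $i$ in $(\tau_1,\tau_2]$, and let $k>r'$ be the largest label there. Summing \eqref{eq:lin} over this interval gives $(I-A)\sum X_\tau=N_lB$. For $l=k$, this places the range of $B$ in that of $I-A$, so $I-A$ is invertible by controllability. Hence
$$\textstyle\sum_iN_iG'_{i-l}=N_l\big(D+C(I-A)^{-1}B\big).$$
The case $l=k$ identifies $G_0'$ with the matrix in parentheses. The case $l=k-r'$ then gives $N_kG'_{r'}=0$, a contradiction.

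For $l>r'$, the system \eqref{eq:lin} therefore starts from rest and is solved by convolution. At the first occurrence of the label $T$, the case $l=T$ gives $G_0=G_0'$. After cancelling these terms, for all $\tau\le0$ and $l>r'$,
\begin{equation}\label{eq:conv}
\textstyle\sum_{j\ge1}G_j\one[\omega_{\tau-j}=l]=\sum_{j\ge1}G'_j\one[\omega_\tau=l+j].
\end{equation}
For $l>T$, both sides are zero.

\emph{Step 3: the limit of long horizons.} Let $M_\tau=\max_{\sigma\le\tau}\omega_\sigma$. If $M_\tau>2r'$, then $M_{\tau-r}=M_\tau-r'$. Indeed, at a time $\sigma\le\tau$ with $\omega_\sigma=M_\tau$, the right side of \eqref{eq:conv} for $l=M_\tau-r'$ is nonzero, so this $l$ occurs by time $\sigma-r$. Conversely, let $\sigma$ be the first occurrence of $l=M_{\tau-r}$. The left side of \eqref{eq:conv} at time $\sigma+r$ is $G_r\ne0$, so $\omega_{\sigma+r}\ge l+r'$.

Hence, for each $k\geq0$, $M_{-kr}=T-kr'$ for all large $T$. Along a subsequence of $T\to\infty$, each $\omega_\tau-T$ converges to some $\theta_\tau\in\mZ\cup\{-\infty\}$, with $\theta_0=0$. The maximum of $\theta$ on the block $(-(k+1)r,-kr]$ equals $-kr'$. The formula for $M_{-kr}$ limits the sums in \eqref{eq:conv} to finitely many terms, uniformly in $T$, after the shift of labels by $T$. So \eqref{eq:conv} holds for $\theta$ and all $l\in\mZ$.

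\emph{Step 4: periodicity.} Put $\nu_\tau=r'(\tau+r)-r\theta_\tau$. Then $\nu_\tau\ge0$, and $\nu_\tau\le rr'$ at least once in each block. Let $a_\tau=z^{\nu_\tau}$, a formal power series in $z$, with $z^\infty=0$. Multiplying \eqref{eq:conv} by $z^{r'(\tau+r)-rl}$ and summing over $l$ gives
\begin{equation}\label{eq:series}
\textstyle\sum_{j\ge1}G_jz^{r'j}a_{\tau-j}=\sum_{j\ge1}G'_jz^{rj}a_\tau .
\end{equation}
Average over $\tau\in(-K,0]$, and let $K\to\infty$ along a subsequence on which each coefficient converges. The averages of $a_\tau$ and of its shifts have the same limit. This limit is nonzero, since its coefficients of order at most $rr'$ sum to at least $1/r$. Cancelling it gives $\sum_jG_jz^{r'j}=\sum_jG'_jz^{rj}$. In particular $r'p=rp'$, and \eqref{eq:series} becomes
\begin{equation}\label{eq:series2}
\textstyle\sum_{j\ge1}G_jz^{r'j}(a_{\tau-j}-a_\tau)=0.
\end{equation}

We claim that each $j\ge1$ with $G_j\ne0$ is a period of $(a_\tau)_{\tau\le0}$. Otherwise, take the least $j$ that is not. Let $b_\tau\in\{0,1\}$ be the coefficient of $z^\nu$ in $a_\tau$, where $\nu$ is the least order at which $j$-periodicity fails. The coefficient of $z^{r'j+\nu}$ in \eqref{eq:series2} expresses $G_j(b_{\tau-j}-b_\tau)$ through coefficients of lower order, which are $j$-periodic. So $b_{\tau-j}-b_\tau$ is $j$-periodic, and
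$$b_{\tau-kj}-b_\tau=k(b_{\tau-j}-b_\tau)\quad\text{for all }k\ge1.$$
Since $b$ is bounded, it is $j$-periodic, a contradiction.

Differences of periods are periods, so $p$ is a period. This means $\theta_{\tau-p}=\theta_\tau-p'$, and we extend $\theta$ to $\mZ$ by this rule.

\emph{Step 5: the nonlinear identity.} Let $u$ vanish at times $t\le-L$. By Step 3, there is $T\ge L$ such that for every $\tau\le0$, either $\omega_\tau-T=\theta_\tau$ or both are at most $-L$. Apply the identity of Step 1 to $\mathbf u=(u_{1-T},\dots,u_0)$. For small $u$, the pair $((\Gamma'u)\circ\theta,\,u\circ\theta)$ satisfies \eqref{eq:window} at $\tau\le0$ and vanishes in the far past. This is \eqref{eq:intertwine} at times $\tau\le0$. At each such time, both sides are analytic in finitely many input values, so the identity holds for all $u$. Time invariance and the periodicity of $\theta$ extend it to all $\tau$.
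\end{proof}

\subsection{Recovery of the Input--Output Map}
\begin{theorem}[Discrete-time identifiability]\label{th:dt}
Let $\Sigma$ and $\Sigma'$ of the form \eqref{eq:dt} satisfy Assumptions \ref{as:regular} and \ref{as:dt}. The following are equivalent.

(i) $\cS(\Sigma)=\cS(\Sigma')$.

(ii) $\Sker(\Sigma)\subset\cS(\Sigma')$ and $\Sker(\Sigma')\subset\cS(\Sigma)$.

(iii) $\Gamma=\Gamma_0^{[k]}$ and $\Gamma'=\Gamma_0^{[k']}$ for some input--output map $\Gamma_0$ and integers $k,k'\ge1$.

\noindent If they hold and $d_x=d_x'$, then $\Gamma=\Gamma'$.
\end{theorem}
\begin{proof}
Again, only the implication from (ii) to (iii) needs proof. Call $j\ge1$ an \emph{active lag} if $(\Gamma u)_0$ depends on $u_{-j}$. Let $k$ be the greatest common divisor of the active lags, so that $k$ divides $p$. Then $\Gamma=\Gamma_0^{[k]}$ for a map $\Gamma_0$ whose set $\Lambda$ of active lags has greatest common divisor one. Define $k'$, $\Gamma_0'$, and $\Lambda'$ likewise, and put $q=p/k$ and $q'=p'/k'$.

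Take $\theta$ from Lemma \ref{lem:order}. Let $\vartheta_\tau=\theta_{k\tau}/k'$ when this is an integer, and $\vartheta_\tau=-\infty$ otherwise. Applying \eqref{eq:intertwine} at times in $k\mZ$ to inputs supported on $k'\mZ$ gives, for all $u$,
\begin{equation}\label{eq:root}
\Gamma_0(u\circ\vartheta)=(\Gamma_0'u)\circ\vartheta,
\end{equation}
with $\vartheta_0=0$ and $\vartheta_{\tau+q}=\vartheta_\tau+q'$.

If $t$ is a finite value of $\vartheta$ and $j\in\Lambda'$, then the right side of \eqref{eq:root} depends on $u_{t-j}$, so $t-j$ is also a value. The set of finite values is invariant under shifts by $\pm q'$, and $\Lambda'$ generates $\mZ/q'\mZ$. Hence every integer is a value, which requires $q\ge q'$. The other inclusion in (ii) gives $q'\ge q$. So $q=q'$, and $\vartheta$ is a bijection of $\mZ$.

Comparing the past inputs on which the two sides of \eqref{eq:root} depend gives $\vartheta(\tau-\Lambda)=\vartheta_\tau-\Lambda'$. By iteration, $\vartheta(\tau-\mathbb{L})=\vartheta_\tau-\mathbb{L}'$, where $\mathbb{L}$ and $\mathbb{L}'$ are the additive monoids generated by $\Lambda$ and $\Lambda'$. Each omits only finitely many nonnegative integers. Therefore
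$$\#\big((\tau-\mathbb{L})\setminus(-\mathbb{L})\big)-\#\big((-\mathbb{L})\setminus(\tau-\mathbb{L})\big)=\tau,$$
and the same formula holds for $\mathbb{L}'$. A bijection preserves these cardinalities, so $\vartheta_\tau=\tau$. Thus $\Gamma_0=\Gamma_0'$ by \eqref{eq:root}.

Finally, $k$-fold interleaving multiplies the McMillan degree of the linearization by $k$. By minimality, $d_x/k=d_x'/k'$, which gives the last claim.
\end{proof}

When $p=1$, for instance when $CB\ne0$, the map in Lemma \ref{lem:order} is $\theta_\tau=p'\tau$. One inclusion is then enough.

\begin{corollary}\label{cor:oneside}
Let $\Sigma$ satisfy Assumptions \ref{as:regular} and \ref{as:dt} with $p=1$. Let $\Sigma'$ satisfy Assumption \ref{as:regular}, with $G_j'\ne0$ for some $j\ge1$. Then $\Sker(\Sigma)\subset\cS(\Sigma')$ if and only if $\Gamma'=\Gamma^{[p']}$.
\end{corollary}

\section{CASE STUDIES}\label{sec:cases}
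Three cases, all solved in closed form, show the scope of the results. We take $\mU=[-1,1]$.

\subsection{Case 1: Identical $(Q,S,R)$-Dissipativity}
Let $G=1/(1+Z)$ be stable, where $Z$ is a lossless impedance with a pole at infinity. For $Z=\lambda$ and $Z=\lambda+\lambda/(\lambda^2+1)$, we obtain
$$\frac1{\lambda+1}\quad\text{and}\quad\frac{\lambda^2+1}{\lambda^3+\lambda^2+2\lambda+1}.$$
Since $u-y=Zy$, each such system has the supply rate $yu-y^2$. Conversely, let $s$ be a homogeneous quadratic supply rate. Growing exponential inputs show that its Hermitian extension is nonnegative at $(G(\lambda),1)$ for $\operatorname{Re}\lambda>0$. These values of $G$ fill the disc $|G-\frac12|<\frac12$. By the S-lemma, $s\ge\mu(yu-y^2)$ for some $\mu\ge0$.

All these systems thus have the same $(Q,S,R)$-dissipativity. By Corollary \ref{cor:linear}, any two that are not rescalings of each other are separated by a supply rate of degree two with lower-order terms.

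\subsection{Case 2: A Polynomial System}
The first example of \cite{ye} is
$$\textstyle x_1^+=\frac12(x_2+x_1^2),\quad x_2^+=u-\frac14(x_2+x_1^2)^2,\quad y=x_1.$$
With $\zeta=x_2+x_1^2$, it reads $x_1^+=\zeta/2$, $\zeta^+=u$. Hence $y_t=u_{t-2}/2$, which is the two-fold interleaving of $x^+=u/2$, $y=x$. The two systems have the same supply cone. By Theorem \ref{th:dt}, a system satisfying Assumptions \ref{as:regular} and \ref{as:dt} has this cone exactly when its input--output map is $y_t=u_{t-k}/2$ for some $k\ge1$.

\subsection{Case 3: Systems that Can Hold Any Output}
Assumption \ref{as:ct} cannot be omitted. For $\gamma>0$, consider on $\mX=[-1,1]^2$ the system
$$\dot x_1=u-x_1,\quad\dot x_2=\gamma(1-x_2^2)\,u\,(u-x_1)^2,\quad y=x_2.$$
The variable $\zeta=\operatorname{artanh}x_2$ obeys $\dot\zeta=\gamma u(u-x_1)^2$. Alternating the input between $0$ and $1$, or between $0$ and $-1$, drives $\zeta$ to $+\infty$ or $-\infty$. If the input is afterwards held constant, $\zeta$ converges and changes by at most $2\gamma$. By continuity in the initial part of the input, every $(y,u)\in(-1,1)\times\mU$ is the limit of a trajectory from rest.

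For every $\gamma$, the supply cone therefore consists of the functions that are nonnegative on $[-1,1]\times\mU$. Yet the unit step response tends to $\tanh(\gamma/2)$, so no two of these systems are rescalings of each other.

\section{CONCLUSIONS}\label{sec:con}
For the analytic systems covered by Theorems \ref{th:ct} and \ref{th:dt}, the supply rates retain the whole input--output map except for the time scale. In continuous time, this is already true of a finite-dimensional cone of polynomials, whose degree depends only on the orders. Exact knowledge of dissipativity in these classes thus amounts to identification of the system. The time scale is lost by every static supply rate, so a certificate built from the supply cones of subsystems also covers each subsystem at every other speed, or under every interleaving.

Several questions remain. The continuous-time supply rates \eqref{eq:probe} are positive at the origin and rely on the normalization $v(0)=0$; we have not proved Theorem \ref{th:ct} for supply rates that vanish there. We do not know whether the degree $2(d_x+d_x')$ is optimal, and Theorem \ref{th:dt} comes with no degree bound. Finally, the results assume exact knowledge of the cones and use analytic continuation. Their stability under estimation errors is not addressed here.

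\begin{thebibliography}{99}
\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, pp. 321--351, 1972.
\bibitem{arcak} M. Arcak, C. Meissen, and A. Packard, \emph{Networks of Dissipative Systems}. Springer, 2016.
\bibitem{dlc} W. Tang and P. Daoutidis, ``Dissipativity learning control (DLC): A framework of input--output data-driven control,'' \emph{Comput. Chem. Eng.}, vol. 130, 106576, 2019.
\bibitem{martin} T. Martin and F. Allg\"ower, ``Dissipativity verification with guarantees for polynomial systems from noisy input-state data,'' arXiv:2008.03231, 2020.
\bibitem{pates} R. Pates, ``The scaled relative graph of a linear operator,'' arXiv:2106.05650, 2021.
\bibitem{ye} X. Ye and W. Tang, ``Dissipativity analysis of nonlinear systems: A linear--radial kernel-based approach,'' arXiv:2604.01373, 2026.
\bibitem{waarde} H. J. van Waarde, M. K. Camlibel, P. Rapisarda, and H. L. Trentelman, ``Data-driven dissipativity analysis: Application of the matrix S-lemma,'' arXiv:2109.02090, 2021.
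\bibitem{waarde2} H. J. van Waarde, J. Coulson, and A. Padoan, ``From time series to dissipativity of linear systems with dynamic supply rates,'' arXiv:2602.13654, 2026.
\bibitem{botvinick} J. Botvinick-Greenhouse, R. Martin, and Y. Yang, ``Invariant measures in time-delay coordinates for unique dynamical system identification,'' arXiv:2412.00589, 2024.
\bibitem{schaft} A. van der Schaft, ``Cyclo-dissipativity revisited,'' arXiv:2003.10143, 2020.
\bibitem{krylov} N. V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probab. Theory Relat. Fields}, vol. 117, pp. 1--16, 2000.
\bibitem{rosier} L. Rosier and E. D. Sontag, ``Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control,'' \emph{Syst. Control Lett.}, vol. 41, pp. 237--249, 2000.
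\bibitem{sussmann} H. J. Sussmann, ``Existence and uniqueness of minimal realizations of nonlinear systems,'' \emph{Math. Syst. Theory}, vol. 10, pp. 263--284, 1977.
\bibitem{conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.
\bibitem{kari} J. Kari and M. Szabados, ``An algebraic geometric approach to Nivat's conjecture,'' \emph{Inf. Comput.}, vol. 271, 104481, 2020.
\end{thebibliography}

\end{document}
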